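\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A universal long-run minimax filter for unstable signals with uncertainty in observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study a time-invariant, detectable and controllable Kalman-Bucy model whose observation carries an unknown bounded adapted drift. Filters are judged by their mean square error averaged over a long time. Suppose that the linear function of the state to be estimated vanishes on every bounded forward trajectory of the noise-free signal. We construct a single filter that attains the long-run minimax error for all compact convex ambiguity sets at once, and that does not use the noise covariances. In every stationary model, the same filter converges in time-averaged mean square to the conditional mean under the true, unknown law. When the signal noise is nonsingular, our hypothesis is necessary for this last property. For a scalar exponentially unstable signal, observed with unit gain and a drift bounded by $\mu$, the long-run minimax error is $\mu^{2}/4$ plus a term of exact order $\mu^{4/3}(\log\mu)^{1/3}$ as $\mu\to\infty$, while no affine filter does better than $\mu^{2}$.

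\section{Introduction}

Consider a signal $(x_t)$ in $\bR^n$ and an observation $(m_t)$ in $\bR^p$ which, under a probability measure $P$, obey
\begin{equation}
\left\{
\begin{array}{rll}
dx_t&=Fx_t\,dt+dw_t,&\quad x(0)=x_0,\\
dm_t&=Gx_t\,dt+dv_t,&\quad m(0)=0.
\end{array}
\right.\label{nominal}
\end{equation}
Here $x_0$ is a constant, and $w$, $v$ are independent Brownian motions with covariance matrices $Q$, $R$. Given a matrix $L$, the classical problem is to estimate $Lx_t$ in mean square from the observations up to time $t$. Kalman and Bucy \cite{KB} solved it by a linear recursion. Through the separation theorem \cite{Wonham}, their filter also solves the linear quadratic control problem with partial information.

To allow for an imperfect sensor, Ji, Kong and Sun \cite{JKS} placed the drift ambiguity of Chen and Epstein \cite{CE} in the observation. The true law is then some $P^{\theta}$ under which
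\begin{equation}
\left\{
\begin{array}{rl}
dx_t&=Fx_t\,dt+dw_t,\\
dm_t&=(Gx_t+\theta_t)\,dt+dv^{\theta}_t.
\end{array}
\right.\label{model}
\end{equation}
The drift $\theta$ may depend on the past of both the signal and the observation. It is only known to take values in a set $U$, which in \cite{JKS} is a box. For each fixed $t$, they showed that the problem
\begin{equation}
\inf_{\zeta}\sup_{\theta}E_{P^{\theta}}\Vert x_t-\zeta\Vert^2\label{fixed}
\end{equation}
has a least favourable drift $\theta^*$, and is solved by the conditional mean under $P^{\theta^*}$. Ambiguity in the signal is treated in \cite{JKS2}. Ji, Kong, Sun and Zhang \cite{JKSZ} treated both kinds together, and left the computation of $\theta^*$ as an open problem (Remark 3.9 there). For the time-integrated error in a nonlinear model, Zhang and Xiong \cite{ZX} obtained existence, uniqueness and a forward-backward system of optimality conditions. Other formulations of robust filtering are due to Levy and Nikoukhah \cite{LN} and to Allan and Cohen \cite{AC}.

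Two difficulties stand between the results of \cite{JKS,JKSZ} and a filter that can be run. One has to find $\theta^*$. One also has to choose $U$, and a filter designed for too large a set may be wasteful when the sensor is good. We show that, for a class of unstable signals, both difficulties disappear in the long-run problem
\begin{equation}
V_T(U)=\inf_{\zeta}\sup_{\theta}\frac1T\int_0^TE_{P^{\theta}}\Vert Lx_t-\zeta_t\Vert^2dt,\qquad T\to\infty.\label{problem}
\end{equation}
Throughout the paper we assume
\begin{itemize}
\item[(A)] $R$ is positive definite, $(F,G)$ is detectable and $(F,Q^{1/2})$ is controllable.
\end{itemize}
The class in question is described by
\begin{itemize}
\item[(H)] $L\xi=0$ for every $\xi\in\bR^n$ such that $\sup_{t\geq0}\Vert e^{Ft}\xi\Vert<\infty$.
\end{itemize}
Condition (H) holds for every $L$ if all eigenvalues of $F$ have positive real part. It also holds for the velocity of an integrated Brownian motion whose position is observed.

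Under (A) and (H) we construct a filter $\hat z$ from $F$, $G$ and $L$ alone. It attains $\lim_TV_T(U)$ for every compact convex set $U$, in any dimension and with no smallness condition (Theorem \ref{main}). In every stationary model it is moreover as accurate, in the long run, as an observer who knows the true law (Theorem \ref{efficient}). If $Q$ is nonsingular and (H) fails, then no filter has the second property, however small the bound on the drift is.

The filter has to be nonlinear in general. For $n=p=1$, $F>0$, $G=L=1$ and $U=[-\mu,\mu]$, we prove that
\[
\lim_{T\to\infty}V_T(U)-\frac{\mu^2}{4}\ \asymp\ \mu^{4/3}(\log\mu)^{1/3}\qquad(\mu\to\infty),
\]
whereas every affine filter has worst-case long-run error at least $\mu^2$ (Theorem \ref{quarter} and Corollary \ref{affine}). It follows that, for large $\mu$, no single drift is least favourable in \eqref{fixed} at all times. We do not solve \eqref{fixed} itself, and we give no rate of convergence in $T$.

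The construction rests on one observation. Under (H), \emph{later} observations determine $Lx_t$ up to a centered noise and an arbitrarily small bias, whatever $\theta$ is. A filter can therefore be trained on its own data. The reduction of filtering to prediction by unbiased estimates of the loss is taken from universal filtering; see Weissman et al.\ \cite{WOWSM}, where the channel is known and memoryless and the source is arbitrary. Here the source is known and the channel is chosen by an adversary. For the training we use the online gradient method of Zinkevich \cite{Zinkevich}. Universal prediction of stationary processes is developed in \cite{Algoet,GL}, and the learning of Kalman filters or predictors from outputs in linear Gaussian models in \cite{Mehra,TP}.

Section 2 sets up the problem and introduces stationary models. Section 3 contains the general results, followed by the scalar case and an application to control.

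\section{Problem formulation}

We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the Euclidean scalar product and norm of vectors and matrices, and $\tp$ for the transpose. The matrix $L$ has $l$ rows. The letter $C$ denotes constants, changing from line to line, that depend neither on time nor on $\theta$. Known deterministic terms in \eqref{nominal} can be subtracted, so we omit them.

Let $(w,v)$ be the coordinate process on the space of continuous paths on $[0,\infty)$, with filtration $\{\cF_t\}$, and put $\cZ_t=\sigma\{m_s;\ s\leq t\}$. We recall some classical consequences of (A); see \cite{KB,LS}. Under $P$, the error $x_t-E_P[x_t|\cZ_t]$ is independent of $\cZ_t$ and has law $N(0,\Sigma_t)$, where
\[
\dot\Sigma_t=F\Sigma_t+\Sigma_tF\tp-\Sigma_tG\tp R^{-1}G\Sigma_t+Q,\qquad\Sigma_0=0.
\]
The matrix $\Sigma_t$ is positive definite for $t>0$ and converges to a limit $\Sigma$. The matrix $F-\Sigma G\tp R^{-1}G$ is Hurwitz.

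Let $U\subset\bR^p$ be nonempty, compact and convex, and let $\Theta(U)$ be the set of progressively measurable $U$-valued processes. For $\theta\in\Theta(U)$ define $P^{\theta}$ by
\[
\frac{dP^{\theta}}{dP}\Big|_{\cF_T}=\exp\Big(\int_0^T\theta_t\tp R^{-1}dv_t-\frac12\int_0^T\theta_t\tp R^{-1}\theta_t\,dt\Big),\qquad T>0.
\]
Girsanov's theorem gives \eqref{model} with $v^{\theta}_t=v_t-\int_0^t\theta_sds$.

It is convenient to allow extra randomness. A \emph{model with drift in $U$} is a solution of \eqref{model} on any filtered probability space, where $(w,v^{\theta})$ is a Brownian motion of the filtration with covariance $\operatorname{diag}(Q,R)$, the process $\theta$ is progressive and $U$-valued, and $x(0)$ is $\cF_0$-measurable with a finite fourth moment. A \emph{filter} $\zeta$ is a progressively measurable $\bR^l$-valued functional of the observation path. In a given model we set
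\[
\cR_T(\zeta)=\frac1T\int_0^TE\Vert Lx_t-\zeta_t\Vert^2dt,\qquad M_t=E\Vert Lx_t-E[Lx_t|\cZ_t]\Vert^2.
\]
Under $P^{\theta}$ we write $\cR_T(\zeta,\theta)$, so that $V_T(U)=\inf_{\zeta}\sup_{\theta\in\Theta(U)}\cR_T(\zeta,\theta)$. We call $\zeta$ \emph{long-run minimax for $U$} if
\[
\sup_{\theta\in\Theta(U)}\cR_T(\zeta,\theta)-V_T(U)\longrightarrow0,
\]
and \emph{efficient} in a model if
\[
\frac1T\int_0^TE\Vert\zeta_t-E[Lx_t|\cZ_t]\Vert^2dt\longrightarrow0.
\]

\noindent\textbf{Remark 2.1.} Extra randomness does not enlarge the ambiguity set. In a model with $x(0)=x_0$, put $v=v^{\theta}+\int\theta\,dt$ and let $\theta'$ be the optional projection of $\theta$ on the filtration of $(w,v)$. It takes values in $U$ by convexity. By the innovation theorem and Girsanov's theorem \cite[Chapter 7]{LS}, the law of $(w,v)$ is $P^{\theta'}$. Hence $\int_0^TM_t\,dt\leq TV_T(U)$ in every such model.
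\medskip

Fix any matrix $K$ for which $F_K=F-KG$ is Hurwitz. We use an auxiliary linear observer $\bar x$ and its residual $I$, defined by
\begin{equation}
d\bar x_t=F\bar x_t\,dt+K\,dI_t,\qquad dI_t=dm_t-G\bar x_t\,dt,\qquad\bar x_0=0,\quad I_0=0.\label{observer}
\end{equation}
The processes $I$ and $m$ generate the same filtration. The error $\eta=x-\bar x$ satisfies
\begin{equation}
d\eta_t=F\eta_t\,dt+dw_t-K\,dI_t,\qquad dI_t=(G\eta_t+\theta_t)\,dt+dv^{\theta}_t,\label{error}
\end{equation}
and therefore, for $s\leq t$,
\begin{equation}
\eta_t=e^{F_K(t-s)}\eta_s+\int_s^te^{F_K(t-r)}\big(dw_r-K\,dv^{\theta}_r-K\theta_r\,dr\big).\label{variation}
\end{equation}
In particular
\begin{equation}
\sup_{t\geq0}E\Vert\eta_t\Vert^4\leq C\big(1+E\Vert x(0)\Vert^4\big),\label{moment}
\end{equation}
and $V_T(U)$ is bounded in $T$.

A \emph{stationary model} $\pi$ with drift in $U$ is a solution of \eqref{error} on the whole time axis, with $I_0=0$, which has the following properties.
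\begin{itemize}
\item[(i)] The process $\eta$ and the increments of $I,w,v^{\theta}$ are adapted, and $\theta$ is progressive and $U$-valued.
\item[(ii)] For each $t$, the increments of $(w,v^{\theta})$ after $t$ form a Brownian motion with covariance $\operatorname{diag}(Q,R)$, independent of $\cF_t$.
\item[(iii)] The law of $(\eta_{t+s},I_{t+s}-I_t)_{s\in\bR}$ does not depend on $t$.
\end{itemize}
Every nonanticipating $U$-valued drift that is jointly stationary with the noise increments produces a stationary model, through \eqref{variation} with $s=-\infty$. In any stationary model, letting $s\to-\infty$ in \eqref{variation} shows that $E\Vert\eta_0\Vert^4<\infty$. We regard $\pi$ as a model on $[0,\infty)$ by defining $\bar x$ and $m$ from $I$ through \eqref{observer} and setting $x=\bar x+\eta$. Let $\cI=\sigma\{I_s;\ s\leq0\}$. By stationarity and martingale convergence,
\begin{equation}
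M_t\ \downarrow\ M(\pi):=E_{\pi}\Vert L\eta_0-E_{\pi}[L\eta_0|\cI]\Vert^2\qquad(t\to\infty).\label{Mpi}
\end{equation}

\section{Main results}

We begin with the dual form of (H). It is an $L^1$ relative of null controllability with vanishing energy \cite{PZ}.

\begin{lemma}\label{kernel}
Assume (A) and (H). For every $\epsilon>0$ there are $S>0$ and a step function $k:[0,S]\to\bR^{l\times p}$ such that
\[
\int_0^Sk(s)Ge^{Fs}ds=L,\qquad\int_0^S\Vert k(s)\Vert ds\leq\epsilon.
\]
\end{lemma}

\textbf{Proof.} We may treat the rows separately, so let $l=1$. A trajectory $\xi_t=e^{Ft}\xi$ solves $\dot\xi_t=F_K\xi_t+KG\xi_t$. Hence it is bounded on $[0,\infty)$ whenever $G\xi_t$ is, and then $L\xi=0$ by (H). In particular, $L\tp$ belongs to the orthogonal complement $O$ of the unobservable subspace.

For $S>0$, the function $p_S(\xi)=\max_{0\leq s\leq S}\Vert Ge^{Fs}\xi\Vert$ is a norm on $O$. For each unit vector $\xi\in O$, either $L\xi=0$ or $p_S(\xi)\to\infty$. So the increasing open sets $\{|L\xi|<\epsilon p_S(\xi)\}$ cover the unit sphere of $O$. By compactness one of them contains it, and we fix that $S$.

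The vectors $(\int_0^Sk(s)Ge^{Fs}ds)\tp$, where $k$ is a step function with $\int\Vert k\Vert\leq\epsilon$, form a convex subset of $O$ with support function $\epsilon p_S$. If $L\tp$ were outside this set, separation in $O$ would give a unit vector $\xi$ with $L\xi\geq\epsilon p_S(\xi)$. This contradicts the choice of $S$.\eop

For such a kernel put $\tilde k(r)=\int_r^Sk(s)Ge^{F(s-r)}ds$. Since $x_{t+s}=e^{Fs}x_t+\int_0^se^{F(s-r)}dw_{t+r}$, in every model we have
\begin{equation}
\int_0^Sk(s)\,dm_{t+s}=Lx_t+\int_0^Sk(s)\theta_{t+s}\,ds+\int_0^Sk(s)\,dv^{\theta}_{t+s}+\int_0^S\tilde k(s)\,dw_{t+s}.\label{hindsight}
\end{equation}
The term containing $\theta$ has norm at most $\epsilon\max_{u\in U}\Vert u\Vert$. The last two terms have conditional mean zero given $\cF_t$. For the integral against $w$, this uses the fact that the ambiguity affects the observation only.

We can now define the filter. Choose kernels $k_i$ on $[0,S_i]$ as in Lemma \ref{kernel}, with tolerances $1\geq\epsilon_i\downarrow0$. By repeating each kernel often enough, we arrange that
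\begin{equation}
S_i+\int_0^{S_i}\big(\Vert k_i\Vert^2+\Vert\tilde k_i\Vert^2\big)ds\leq Ci^{1/4}.\label{slow}
\end{equation}
Set $\rho_i=\min\{i^{1/8},\epsilon_i^{-1/2}\}$ and $t_i=i(i+1)/2$, and let
\[
J_i=[t_{i-1},t_i),\qquad J_i'=\{t\in J_i:\ t+S_i\leq t_i\}.
\]

Let $\varphi_1,\varphi_2,\ldots$ enumerate the functions $\cos\sum_j\langle a_j,\omega(s_j)\rangle$ and $\sin\sum_j\langle a_j,\omega(s_j)\rangle$ of a continuous path $\omega:(-\infty,0]\to\bR^p$, where the sums are finite and all $a_j$, $s_j$ are rational. Put $\Phi(\omega)=(2^{-j}\varphi_j(\omega))_{j\geq1}$. For $t\in J_i$, let $\Phi_t$ be the vector $\Phi((I_{(t+s)\vee0}-I_t)_{s\leq0})$ with all coordinates after the $i$-th replaced by zero. Thus $\Vert\Phi_t\Vert\leq1$.

Let $\mathcal{A}$ be the space of matrices with $l$ rows and finitely many nonzero columns, and let $\Gamma_i$ be the projection onto its centered ball of radius $\rho_i$. Starting from $A_1=0$, define
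\begin{equation}
\left\{
\begin{array}{rll}
\hat z_t&=L\bar x_t+A_i\Phi_t,&\quad t\in J_i,\\[2pt]
y_t&=\int_0^{S_i}k_i(s)\,dm_{t+s},&\quad t\in J_i',\\[2pt]
\Delta_i&=\int_{J_i'}(y_t-\hat z_t)\Phi_t\tp\,dt,\\[2pt]
A_{i+1}&=\Gamma_i\big(A_i+i^{-3/2}\Delta_i\big).
\end{array}
\right.\label{filter}
\end{equation}
The matrix $A_{i+1}$ is $\cZ_{t_i}$-measurable, so $\hat z$ is a filter. Its memory grows with time. None of $U$, $Q$, $R$, $x_0$ enters its definition.

For $A\in\mathcal{A}$ write $z^A_t=L\bar x_t+A\Phi_t$. The span of the $\varphi_j$ is dense in $L^2$ of every probability measure on paths. Indeed, a function orthogonal to it defines a signed measure whose finite-dimensional Fourier transforms all vanish. Hence, for every stationary model,
\begin{equation}
M(\pi)=\inf_{A\in\mathcal{A}}E_{\pi}\Vert L\eta_0-A\Phi(I)\Vert^2.\label{dense}
\end{equation}

\begin{lemma}\label{regret}
Assume (A) and (H), and fix $A\in\mathcal{A}$. Then $\cR_T(\hat z)\leq\cR_T(z^A)+o(1)$ as $T\to\infty$, uniformly over all models with drift in $U$ and with a given bound on $E\Vert x(0)\Vert^4$.
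\end{lemma}

\textbf{Proof.} By \eqref{moment}, \eqref{hindsight} and \eqref{slow},
\begin{equation}
E\Vert Lx_t-\hat z_t\Vert^2\leq Ci^{1/4}\quad(t\in J_i),\qquad E\Vert\Delta_i\Vert^2\leq Ci^{9/4}.\label{crude}
\end{equation}
Choose $i_0$ with $\Vert A\Vert\leq\rho_{i_0}$. For $i\geq i_0$ we have $\Vert A-A_i\Vert\leq2\rho_i$. Since $\Gamma_i$ does not increase the distance to $A$,
\[
2\langle\Delta_i,A-A_i\rangle\leq i^{3/2}\big(\Vert A-A_i\Vert^2-\Vert A-A_{i+1}\Vert^2\big)+i^{-3/2}\Vert\Delta_i\Vert^2.
\]
Summation by parts and \eqref{crude} give
\begin{equation}
2\sum_{i=i_0}^NE\langle\Delta_i,A-A_i\rangle\leq4\rho_N^2N^{3/2}+C\sum_{i\leq N}i^{3/4}\leq CN^{7/4}.\label{ogd}
\end{equation}

For $t\in J_i'$, convexity gives
\[
\Vert Lx_t-\hat z_t\Vert^2-\Vert Lx_t-z^A_t\Vert^2\leq2\langle Lx_t-\hat z_t,(A-A_i)\Phi_t\rangle.
\]
The vector $(A-A_i)\Phi_t$ is $\cF_t$-measurable and has norm at most $2\rho_i$. By \eqref{hindsight}, replacing $Lx_t$ by $y_t$ on the right changes the expectation by at most $C\rho_i\epsilon_i\leq C\epsilon_i^{1/2}$. The set $J_i\setminus J_i'$ has length at most $Ci^{1/4}$, and on it we use \eqref{crude}. Therefore
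\[
\int_{J_i}E\big(\Vert Lx_t-\hat z_t\Vert^2-\Vert Lx_t-z^A_t\Vert^2\big)dt\leq2E\langle\Delta_i,A-A_i\rangle+Ci\epsilon_i^{1/2}+Ci^{1/2}.
\]
Let $t_N\leq T<t_{N+1}$. By \eqref{ogd}, the sum of the right sides over $i_0\leq i\leq N$ is at most $o(N^2)$. By \eqref{crude}, the blocks before $i_0$ and the interval $[t_N,T]$ contribute at most $CN^{5/4}$. Since $T\geq N^2/2$, the lemma follows.\eop

The next lemma is the occupation measure argument of ergodic control.

\begin{lemma}\label{limit}
Assume (A). Let $T_j\to\infty$ and $\theta^j\in\Theta(U)$. There are a stationary model $\pi$ with drift in $U$ and a subsequence along which
\[
\cR_{T_j}(z^A,\theta^j)\longrightarrow E_{\pi}\Vert L\eta_0-A\Phi(I)\Vert^2\qquad\text{for all }A\in\mathcal{A}.
\]
\end{lemma}

\textbf{Proof.} Under $P^{\theta^j}$ put $\Xi_t=\int_0^t\theta^j_sds$, and extend $\eta,I,\Xi$ to negative times by their values at $0$. Take $t$ uniformly distributed on $[0,T_j]$, independently of the paths, and let $\pi_j$ be the law of
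\[
(\eta_{t+s},\ I_{t+s}-I_t,\ \Xi_{t+s}-\Xi_t)_{s\in\bR}.
\]
By \eqref{error} and \eqref{moment}, increments over intervals of length $h\leq1$ have fourth moments at most $Ch^2$. Together with \eqref{moment}, this makes $(\pi_j)$ tight for locally uniform convergence. Let $\pi$ be the limit of a subsequence.

A shift by $h$ changes $\pi_j$ by $O(|h|/T_j)$ in total variation, so $\pi$ is shift invariant. The difference quotients of $\Xi$ lie in $U$, which is a closed condition. Hence under $\pi$ the left derivative of $\Xi$ has a progressive $U$-valued version $\theta$.

Equations \eqref{error} express the increments of $(w,v^{\theta})$ as continuous functions of $(\eta,I,\Xi)$. Fix $s$. Under $\pi_j$, conditionally on the event $t+s\geq0$, these increments after $s$ are Brownian and independent of $(\eta_r,I_r-I_s,\Xi_r-\Xi_s)_{r\leq s}$. The event has probability tending to one, so the same property holds under $\pi$. Thus $\pi$ is a stationary model.

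For all large $t$, the quantity $\Vert Lx_t-z^A_t\Vert^2$ is the continuous function $\Vert L\eta_0-A\Phi(I)\Vert^2$ evaluated at the path shifted by $t$. This function is uniformly integrable under $(\pi_j)$ by \eqref{moment}, which proves the convergence.\eop

A stationary model has a random initial state, whereas $x_0$ is known in \eqref{problem}. We show that this knowledge does not help in the long run.

\begin{lemma}\label{lower}
Assume (A). For every stationary model $\pi$ with drift in $U$,
\[
\liminf_{T\to\infty}V_T(U)\geq M(\pi).
\]
\end{lemma}

\textbf{Proof.} We first check that $\eta_0$ has a density. Remove the drift on $[0,1]$ by Girsanov's theorem. Under the new, equivalent measure, $\eta_1-e^{F_K}\eta_0$ is Gaussian, independent of $\eta_0$, with covariance
\[
\int_0^1e^{F_Ks}(Q+KRK\tp)e^{F_K\tp s}ds.
\]
If $\xi$ is in the kernel of this matrix, then $\xi\tp e^{F_Ks}$ annihilates both $K$ and $Q^{1/2}$. It therefore equals $\xi\tp e^{Fs}$, and controllability gives $\xi=0$. So $\eta_1$ has a density, and by stationarity $\eta_0$ has one too.

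Let $[\,\cdot\,]$ denote the projection onto the centered ball of radius $b$ in $\bR^l$. For an event $\Lambda$ of positive probability and any $\cZ_t$-measurable $\zeta$, \eqref{Mpi} gives
\begin{align*}
E_{\pi}\big(\Vert L\eta_t-\zeta\Vert^2\,\big|\,\Lambda\big)
&\geq E_{\pi}\Vert[L\eta_t]-[\zeta]\Vert^2-4b^2\pi(\Lambda^c)\\
&\geq\Big(M(\pi)^{1/2}-\Vert L\eta_0-[L\eta_0]\Vert_{L^2}\Big)_+^2-4b^2\pi(\Lambda^c).
\end{align*}
Fix $\delta>0$. Choose $b$ large, and then $\Lambda=\{\eta_0\in Y\}$ with $Y$ a bounded set on which the density is bounded, so that the right side is at least $M(\pi)-\delta$. Conditioned on $\Lambda$, the model $\pi$ is a model with $M_t\geq M(\pi)-\delta$ for all $t$. Its initial law $\nu$ has a bounded density with bounded support. Hence
\[
N(0,\Sigma_1)=c\nu+(1-c)\nu'
\]
for some $c\in(0,1)$ and some probability measure $\nu'$.

Let $B_T$ be the supremum of $\int_0^TM_t\,dt$ over all models with drift in $U$ and $x(0)=x_0$. Take any such model and add to its signal the trajectory $e^{Ft}(\xi'-x_0)$, where $\xi'$ is independent with law $\nu'$. Now toss a coin at time $0$: use the conditioned stationary model with probability $c$, and the model just described otherwise. This gives a model $(x',m')$ with initial law $N(0,\Sigma_1)$. Revealing the coin and $\xi'$ can only reduce its errors $M'_t$. So $\int_0^TM'_t\,dt$ can be made larger than any number below
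\[
cT(M(\pi)-\delta)+(1-c)B_T.
\]

Next start from $x_0$ and use a constant drift on $[0,1]$. The vector $\xi=x_1-E[x_1|\cZ_1]$ has law $N(0,\Sigma_1)$ and is independent of $\cZ_1$. Realize the primed model with $x'(0)=\xi$, conditionally independent of the first stage given $\xi$. After time $1$, use its drift and its noises. Then
\[
x_{1+t}=x'_t+e^{Ft}E[x_1|\cZ_1],\qquad\cZ_{1+t}=\cZ_1\vee\cZ'_t,
\]
and $\cZ_1$ is independent of the primed model. It follows that $M_{1+t}=M'_t$, and so
\[
B_{T+1}\geq cT(M(\pi)-\delta)+(1-c)B_T.
\]
By Remark 2.1, $\beta=\liminf_TB_T/T\leq\liminf_TV_T(U)<\infty$. The last display gives $\beta\geq c(M(\pi)-\delta)+(1-c)\beta$, that is, $\beta\geq M(\pi)-\delta$. Let $\delta\to0$.\eop

\begin{theorem}\label{main}
Assume (A) and (H). The filter $\hat z$ of \eqref{filter}, which is built from $F$, $G$ and $L$ only, is long-run minimax for every nonempty compact convex set $U\subset\bR^p$. Moreover,
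\[
V(U):=\lim_{T\to\infty}V_T(U)=\lim_{T\to\infty}\sup_{\theta\in\Theta(U)}\cR_T(\hat z,\theta)=\max_{\pi}M(\pi),
\]
where the maximum is over the stationary models with drift in $U$.
\end{theorem}

\textbf{Proof.} Let $\bar V=\limsup_T\sup_{\theta}\cR_T(\hat z,\theta)$, and choose $T_j\to\infty$ and $\theta^j$ with $\cR_{T_j}(\hat z,\theta^j)\to\bar V$. Let $\pi^*$ be the stationary model given by Lemma \ref{limit}. By Lemma \ref{regret},
\[
\bar V\leq E_{\pi^*}\Vert L\eta_0-A\Phi(I)\Vert^2\qquad\text{for every }A\in\mathcal{A}.
\]
Using \eqref{dense} and Lemma \ref{lower}, we obtain
\[
\bar V\leq M(\pi^*)\leq\sup_{\pi}M(\pi)\leq\liminf_{T\to\infty}V_T(U).
\]
Since $V_T(U)\leq\sup_{\theta}\cR_T(\hat z,\theta)$ for each $T$, both limits exist and all these quantities coincide.\eop

The next theorem shows that $\hat z$ is also optimal in stationary models that are not least favourable, and that (H) is the right condition for this.

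\begin{theorem}\label{efficient}
Assume (A).
\begin{itemize}
\item[(a)] If (H) holds, then $\hat z$ is efficient in every stationary model with bounded drift.
\item[(b)] If (H) fails, $Q$ is nonsingular and $U$ is a neighbourhood of $0$, then there are two stationary models with drift in $U$ such that no filter is efficient in both.
\end{itemize}
\end{theorem}

\textbf{Proof.} (a) In a stationary model, $E\Vert Lx_t-z^A_t\Vert^2=E\Vert L\eta_0-A\Phi(I)\Vert^2$ for all large $t$. Lemma \ref{regret} and \eqref{dense} give $\limsup_T\cR_T(\hat z)\leq M(\pi)$. By orthogonality,
\[
\frac1T\int_0^TE\Vert\hat z_t-E[Lx_t|\cZ_t]\Vert^2dt=\cR_T(\hat z)-\frac1T\int_0^TM_t\,dt,
\]
and this tends to zero by \eqref{Mpi}.

(b) Let $\delta>0$ be small. We first construct Brownian motions $w,w'$ of one filtration, both with covariance $Q$, and a continuous adapted process $D$, jointly stationary with their increments, such that
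\begin{equation}
dD_t=FD_t\,dt+dw'_t-dw_t,\qquad\Vert D_t\Vert\leq C\delta,\qquad E\Vert LD_0\Vert^2>0.\label{D}
\end{equation}
The vectors with bounded forward trajectory are spanned by the stable subspace of $F$ together with the real and imaginary parts of the eigenvectors whose eigenvalues lie on the imaginary axis. Since (H) fails, one of two cases occurs.

In the first case, $F\xi=\mathrm{i}\gamma\xi$ and $L\xi\neq0$ for some $\xi\in\mathbb{C}^n$ and $\gamma\in\bR$. We take $w'=w$ and $D_t=\delta\operatorname{Re}(e^{\mathrm{i}(\gamma t+\phi)}\xi)$, with an independent uniform phase $\phi$.

In the second case, $L\xi\neq0$ for some $\xi$ in the stable subspace. Normalize $\xi$ by $\xi\tp Q^{-1}\xi=1$, so that $\beta=\xi\tp Q^{-1}w$ is a standard Brownian motion. Divide the time axis into unit intervals with an independent uniform offset. On each interval let $\chi_t=1$ until the increment of $\beta$ from the left endpoint reaches $\pm\delta$, and $\chi_t=0$ afterwards. Put
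\[
dw'_t=dw_t-2\chi_t\xi\,d\beta_t,\qquad D_t=-2\int_{-\infty}^te^{F(t-s)}\xi\,\chi_s\,d\beta_s.
\]
The reflection $\mathrm{Id}-2\xi\xi\tp Q^{-1}$ preserves the covariance $Q$, so $w'$ is a Brownian motion by L\'evy's theorem. On each interval, $\int\chi\,d\beta$ stays within $\delta$ of its initial value. Integrating by parts on each interval and summing a geometric series gives $\Vert D_t\Vert\leq C\delta$. Finally, $LD$ has nonzero quadratic variation. So \eqref{D} holds in both cases.

We now choose a drift that makes $D$ partly visible. Let $a_t$ be a multiple of a coordinate of $LD_t$ with $|a_t|\leq1$ and $Ea_0^2>0$. Fix $h>0$ so small that $\int_{-h}^0E[a_0a_s]\,ds>0$. Take an independent observation noise, a further independent uniform phase $\psi$, a unit vector $u\in\bR^p$, and set
\[
\theta^{\pm}_t=\delta(1\pm a_t)\cos(Nt+\psi)\,u,\qquad\theta^0_t=0.
\]
For $\bullet\in\{+,-,0\}$, let $(\eta^{\bullet},I^{\bullet})$ be the stationary model with drift $\theta^{\bullet}$ driven by $w$ and this observation noise. Put
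\[
X^{\bullet}=\int_{-h}^0e^{-\mathrm{i}Ns}\langle u,dI^{\bullet}_s\rangle.
\]
The difference $X^{\pm}-X^0$ is linear in $(\cos\psi,\sin\psi)$. Averaging over $\psi$ gives
\[
E[a_0|X^{\pm}|^2]=E[a_0|X^0|^2]+E[a_0|X^{\pm}-X^0|^2].
\]
As $N\to\infty$, \eqref{variation} and the Riemann-Lebesgue lemma show that $\eta^{\pm}_s-\eta^0_s\to0$ boundedly. They then show that $X^{\pm}-X^0\to\frac{\delta}{2}e^{\mathrm{i}\psi}\int_{-h}^0(1\pm a_s)ds$ boundedly. Hence
\[
E[a_0|X^+|^2]-E[a_0|X^-|^2]\longrightarrow\delta^2h\int_{-h}^0E[a_0a_s]\,ds>0.
\]
So $E[a_0|X^{\pm}|^2]\neq0$ for some $N$ and one of the two signs. Call the corresponding model $(\eta,I,\theta)$. In it, $E[LD_0|\cI]\neq0$.

By \eqref{D}, the triple $(\eta+D,I,\theta-GD)$ also solves \eqref{error}, with $w'$ in place of $w$. It is a second stationary model, and both drifts lie in $U$ when $\delta$ is small. The two models have the same observation process, so any filter gives the same output in both. Their conditional means differ by $E[LD_t|\cZ_t]$, whose $L^2$ norm converges to that of $E[LD_0|\cI]$. No filter can therefore be efficient in both.\eop

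\noindent\textbf{Remark 3.1.} The simultaneous optimality in Theorem \ref{main} fails for stable signals. Let $F$ be Hurwitz, put $s_0=\lim_tE\Vert Lx_t\Vert^2$ and $s_1=\tr(L\Sigma L\tp)$, and suppose that the observation is useful, that is, $s_1<s_0$. Then for large $\mu$ no filter is long-run minimax for both $\{0\}$ and $[-\mu,\mu]^p$.

To see this, on each interval $[j,j+1)$ let $dw'=-dw$ until $\Vert w_t-w_j\Vert$ reaches $\delta$, and $dw'=dw$ afterwards. Let $x'$ be the signal driven by $w'$ from $x_0$. As above, $\theta=G(x'-x)$ is bounded by $C\delta$. With this drift, $(x',m)$ has the law \eqref{nominal}. A filter that is long-run minimax for $\{0\}$ must thus approach $E[Lx'_t|\cZ_t]$ in time-averaged mean square. Also $\limsup_tE\Vert x_t+x'_t\Vert^2\to0$ as $\delta\to\infty$. So for large $\delta$ the long-run error of the filter is close to
\[
\lim_tE\Vert Lx'_t+E[Lx'_t|\cZ_t]\Vert^2=s_0+3(s_0-s_1).
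\]
This exceeds the error $s_0$ of the zero filter.
\medskip

We turn to a special case in which the value can be computed to leading order. Let
\begin{equation}
n=p=l=1,\qquad F=\lambda>0,\qquad G=L=1,\qquad Q,R>0,\qquad U=[-\mu,\mu],\label{scalar}
\end{equation}
and write $V(\mu)$ for $V(U)$. The proof below gives an explicit drift and an explicit filter, both optimal to leading order. The filter tracks an interval containing the signal, as in set-membership estimation \cite{Schweppe}. Its reset rule plays the role of zooming out in quantized control \cite{BL}.

\begin{theorem}\label{quarter}
In the case \eqref{scalar}, $V(\mu)\geq\Sigma+\mu^2/4$ for every $\mu\geq0$. There are positive constants $c_0,C_0,\mu_0$, depending only on $\lambda,Q,R$, such that
\[
c_0\,\mu^{4/3}(\log\mu)^{1/3}\leq V(\mu)-\frac{\mu^2}{4}\leq C_0\,\mu^{4/3}(\log\mu)^{1/3}\qquad(\mu\geq\mu_0).
\]
\end{theorem}

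\textbf{Proof.} In this proof constants do not depend on $\mu$. For large $\mu$ put $\tau=(\mu^{-2}\log\mu)^{1/3}$, so that the claimed order is $\mu^2\tau$.

\emph{Lower bound.} Lemma \ref{lower} holds for every admissible $K$, and we take $K=\Sigma/R$. Let $(\eta^0,I^0)$ be the stationary model with zero drift. This is the steady-state Kalman-Bucy filter: $I^0$ is a Brownian motion with variance $R$, and $\eta^0_0$ has law $N(0,\Sigma)$ and is independent of $(I^0_s)_{s\leq0}$.

Let $\sigma$ be an independent stationary Markov chain on $\{-1,1\}$ that switches at rate $\lambda/2$, so that $E[\sigma_s\sigma_t]=e^{-\lambda|t-s|}$. We include its whole path in every $\cF_t$. Define
\[
\vartheta_t=\lambda\int_t^{\infty}e^{-\lambda(s-t)}\sigma_s\,ds,\qquad q_t=\lambda\int_{-\infty}^te^{(\lambda-K)(t-s)}\sigma_s\,ds.
\]
Then $|\vartheta|\leq1$, $\dot\vartheta=\lambda(\vartheta-\sigma)$ and $\dot q=(\lambda-K)q+\lambda\sigma$. Substitution in \eqref{error} shows that
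\[
\theta=-\mu\vartheta,\qquad\eta=\eta^0+\mu(\vartheta+q),\qquad dI=dI^0+\mu q\,dt
\]
is a stationary model $\pi$. Direct integration gives $E\vartheta_0^2=1/2$ and $E[\vartheta_0|\sigma_s,\ s\leq0]=\sigma_0/2$. Conditioning first on the pasts of $\sigma$ and $I^0$, we find
\begin{equation}
M(\pi)=\Sigma+\frac{\mu^2}{4}+\mu^2E\big(Z-E[Z|\cI]\big)^2,\qquad Z=\frac{\sigma_0}{2}+q_0.\label{three}
\end{equation}
This proves the first assertion.

To bound the last term, let $h=c_1\tau$ and reveal $\sigma$ on $(-\infty,-h]$. Only the increments of $I$ on $[-h,0]$ then carry further information. With probability $e^{-\lambda h/2}$ there is no switch in $(-h,0]$. Exactly one switch, at time $-s$, has density $\frac{\lambda}{2}e^{-\lambda h/2}$ for $0<s<h$. Let $Z^0,Z^s$ be the values of $Z$ in these cases, and $P_0,P_s$ the laws of the increments of $I$.

The corresponding paths of $q$ differ by at most $2\lambda h$. For a small fixed $c_1$ and all large $\mu$, it follows that $|Z^s-Z^0|\geq1/2$ and
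\[
E_{P_0}\Big(\frac{dP_s}{dP_0}\Big)^2\leq\exp\big(4\lambda^2\mu^2h^3/R\big)\leq\mu^{1/3}.
\]
Given an estimator of $Z$, let $\Lambda$ be the event that it differs from $Z^0$ by at least $1/4$. Outside $\Lambda$ it differs from every $Z^s$ by at least $1/4$. Either $P_0(\Lambda)\geq h$, or the Cauchy-Schwarz inequality gives $P_s(\Lambda)\leq(h\mu^{1/3})^{1/2}\leq1/2$ for all $s$. In both cases the mean square error is at least $\frac1{16}e^{-\lambda h/2}\min\{h,\lambda h/4\}$. With \eqref{three} and Lemma \ref{lower}, this proves the lower bound.

\emph{Upper bound.} Put $a=e^{\lambda\tau}$, $X_j=x_{j\tau}$ and
\[
Y_j=\frac{\lambda}{1-a^{-1}}\big(m_{j\tau}-m_{(j-1)\tau}\big).
\]
Under every $P^{\theta}$ we have $X_j=aX_{j-1}+W_j$ and $Y_j=X_j+N_j$. Here $W_j$ is centered Gaussian with variance $O(\tau)$, and is independent of $\cF_{(j-1)\tau}$. The variable $N_j$ is the sum of a term bounded by $a\mu$ and a centered Gaussian term with variance $O(1/\tau)$. Set
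\[
\alpha=a\mu+C_1\mu\tau,\qquad\kappa=(a-1)\alpha+C_1\mu\tau^2.
\]
Call step $j$ good if $|N_j|\leq\alpha$ and $|W_j|\leq C_1\mu\tau^2$. Since $\mu^2\tau^3=\log\mu$, we can fix $C_1$ so that each step is bad with probability at most $\mu^{-8}$.

Let $b=1/(a^2-1)$, $\hat X_0=x_0$ and $u_0=0$. For $j\geq1$ put $\iota_j=Y_j-a\hat X_{j-1}$ and
\[
u_j=\begin{cases}\max\{-\kappa,\min\{\iota_j,\kappa\}\}&\text{if }|\iota_j|\leq2\alpha+\kappa,\\ \iota_j&\text{otherwise (a reset),}\end{cases}\qquad\hat X_j=a\hat X_{j-1}+u_j.
\]
The filter is
\[
\zeta_t=e^{\lambda(t-j\tau)}(\hat X_j+bu_j),\qquad j\tau\leq t<(j+1)\tau.
\]
The difference $r_j=X_j-\hat X_j$ satisfies
\begin{equation}
r_j=ar_{j-1}+W_j-u_j=\iota_j-u_j-N_j.\label{r}
\end{equation}
In particular $|r_j|\leq2\alpha+|N_j|$. So $r_j$ and $\iota_j=ar_{j-1}+W_j+N_j$ have fourth moments $O(\mu^4)$.

Suppose that step $j$ is good and $|r_{j-1}|\leq\alpha$. Then $|ar_{j-1}+W_j|\leq\alpha+\kappa$, so there is no reset. We claim that $|r_j|\leq\alpha$. If $|\iota_j|\leq\kappa$, then $r_j=-N_j$. If $\iota_j>\kappa$, the first expression in \eqref{r} gives $r_j\leq\alpha$ and the second gives $r_j\geq-\alpha$. The remaining case is symmetric.

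A reset at a good step also gives $|r_j|=|N_j|\leq\alpha$. Consequently there is a bad step no later than the first reset, and one between any two consecutive resets, endpoints included. The expected number of resets in the first $J$ steps is therefore at most $2J\mu^{-8}$. By the Cauchy-Schwarz inequality,
\begin{equation}
\sum_{j=1}^JEu_j^2\leq J(\kappa^2+C\mu^{-2}).\label{u}
\end{equation}

The choice of $b$ gives the algebraic identity
\[
(r_j-bu_j)^2=b\big[a^2r_j^2-(r_j+u_j)^2\big]+a^2b^2u_j^2.
\]
By \eqref{r} and the independence of $W_j$, we have $E(r_j+u_j)^2\geq a^2Er_{j-1}^2$. The sum therefore telescopes, and \eqref{u} yields
\[
\sum_{j=1}^JE(r_j-bu_j)^2\leq a^2b\,Er_J^2+Ja^2b^2(\kappa^2+C\mu^{-2}).
\]
Now $ab\kappa=\frac{\mu}{2}(1+O(\tau))$ and $b^2\mu^{-2}=o(1)$. For $j\tau\leq t<(j+1)\tau$ we also have $E(x_t-\zeta_t)^2\leq a^2E(r_j-bu_j)^2+O(\tau)$. All these bounds are uniform in $\theta$. Letting $J\to\infty$ gives $V(\mu)\leq\mu^2/4+O(\mu^2\tau)$.\eop

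We compare this value with affine filtering and with the fixed-time problem. A filter is affine if $\zeta_t=c_t+\int_0^th(t,s)\,dm_s$, with $c_t$ and $h(t,\cdot)\in L^2$ deterministic. A drift is least favourable in \eqref{fixed} at time $t$ if its error $M_t$ equals the value of \eqref{fixed}.

\begin{corollary}\label{affine}
In the case \eqref{scalar}, the value of \eqref{fixed} has lower limit at least $\mu^2$ as $t\to\infty$, and every affine filter satisfies
\[
\liminf_{T\to\infty}\sup_{\theta\in\Theta(U)}\cR_T(\zeta,\theta)\geq\mu^2.
\]
Hence, for all large $\mu$, no affine filter is long-run minimax, and no single drift is least favourable in \eqref{fixed} at all large times.
\end{corollary}

\textbf{Proof.} Fix $t\geq1$. On $[0,t]$ let $g_s=\mu(s\wedge1)e^{\lambda(s-t)}$ and $\theta^{\pm}=\mp g$. Under $P^{\theta^{\pm}}$, the pair $(x\mp g,m)$ solves \eqref{nominal} with the extra signal drift $\mp\mu e^{\lambda(s-t)}1_{\{s<1\}}$. Its law is thus within $O(\mu e^{-\lambda t})$ of the law \eqref{nominal} in total variation. We have $g_t=\mu$, and for every real $r$,
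\[
\min\{(r+\mu)^2,4\mu^2\}+\min\{(r-\mu)^2,4\mu^2\}\geq2\mu^2.
\]
Hence, uniformly over all $\cZ_t$-measurable $\zeta$,
\begin{equation}
\frac12\sum_{\pm}E_{P^{\theta^{\pm}}}(x_t-\zeta)^2\geq\mu^2-O(\mu^3e^{-\lambda t}).\label{twopoint}
\end{equation}
This proves the claim about \eqref{fixed}.

For an affine filter, the error at time $t$ is a convex function of a deterministic drift. Average it over the paths $\theta_s=\mu(s\wedge1)\sigma_s$, with $\sigma$ as in the preceding proof. Given $\sigma_t$, the mean of this path on $[0,t]$ is $\sigma_tg$. By Jensen's inequality, the averaged error is at least the left side of \eqref{twopoint}. This holds for every $t\geq1$, and integration over $t$ proves the second claim.

Finally, $V(\mu)<\mu^2$ for large $\mu$ by Theorem \ref{quarter}. Under any single $P^{\theta}$, the average of $M_t$ over $[0,T]$ is at most $V_T(U)$. The last assertions follow.\eop

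The averaged error is the one that matters for control. Consider the controlled signal $dx^u_t=(Fx^u_t+Bu_t)dt+dw_t$ with $x^u(0)=x_0$, observed as in \eqref{model}. Then $x^u=x+\xi$, where $\dot\xi=F\xi+Bu$ and $\xi_0=0$. The controller recovers $m$ by subtracting $\int G\xi\,dt$ from the controlled observation. As usual, we admit the $\{\cZ_t\}$-progressive controls that are square integrable on finite intervals under every $P^{\theta}$. Let $H$ and $\Pi$ be positive semidefinite matrices with
\[
F\tp\Pi+\Pi F-\Pi BB\tp\Pi+H=0,
\]
and define the cost
\[
\mathcal{C}_T(u,\theta)=\frac1TE_{P^{\theta}}\Big[\int_0^T\big(\langle Hx^u_t,x^u_t\rangle+\Vert u_t\Vert^2\big)dt+\langle\Pi x^u_T,x^u_T\rangle\Big].
\]

\begin{corollary}
Assume (A), and assume (H) for $L=B\tp\Pi$. The feedback $\hat u_t=-\hat z_t-L\xi_t$ satisfies, for every nonempty compact convex $U$,
\[
\lim_{T\to\infty}\sup_{\theta\in\Theta(U)}\mathcal{C}_T(\hat u,\theta)=\lim_{T\to\infty}\inf_u\sup_{\theta\in\Theta(U)}\mathcal{C}_T(u,\theta)=\tr(\Pi Q)+V(U).
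\]
\end{corollary}

\textbf{Proof.} The process $w$ is a Brownian motion under every $P^{\theta}$. It\^o's formula and the classical completion of squares therefore give
\[
\mathcal{C}_T(u,\theta)=\frac{\langle\Pi x_0,x_0\rangle}{T}+\tr(\Pi Q)+\cR_T(-u-L\xi,\theta).
\]
For each admissible $u$, the process $-u-L\xi$ is a filter. The feedback $\hat u$ is obtained by solving $\dot\xi=(F-BL)\xi-B\hat z$. It is admissible, and its associated filter is $\hat z$. The result follows from Theorem \ref{main}.\eop

\end{document}
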